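\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rque}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\g}{\gamma}
\newcommand{\be}{\beta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic approximation without a bandwidth:\\ pointwise optimal regression estimation for doubling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The averaged R\'ev\'esz estimator of Mokkadem, Pelletier and Slaoui (2009) reaches the optimal rate at a point $x$ when the design density is smooth and positive at $x$ and the bandwidth is suitably chosen. We show that neither a density nor a bandwidth is needed if the residual is evaluated at the new design point, as in the kernel stochastic gradient algorithm. Assume that the regression function is bounded and has a known H\"older exponent $\be>0$ at $x$, and that the conditional variance is bounded. With the Mat\'ern kernel of index $\be$ and any constant stepsize in $]0,1[$, the average of the iterates attains at $x$, up to a constant, the minimax mean squared error available to someone who knows the design. This holds in every dimension if the design is doubling on $\R^d$, or on an unknown compact connected smooth submanifold without boundary that contains $x$. It also holds if the design has a density bounded away from zero and infinity near $x$. Under slightly stronger conditions on the regression function and the noise, we prove a central limit theorem at the same rate with a centred limit, and deduce confidence intervals of exact asymptotic level. The proofs rest on a weighted estimate for the Green function of a fractional Schr\"odinger operator whose potential is the design.
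\end{abstract}

\noindent{\bf Key words and phrases:} Stochastic gradient algorithm; Averaging; Design adaptation; Doubling measure; Pointwise minimax rate.

\section{Introduction}

R\'ev\'esz (1973, 1977) showed that the Robbins--Monro procedure can estimate a whole regression function. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\R^d\times\R$. Write $\mu$ for the law of $X$, called the design, and $r(y)=\E(Y|X=y)$. For $d=1$, R\'ev\'esz's recursion is
\begin{equation}\label{rev}
r_n(x)=r_{n-1}(x)+\frac{\g_n}{h_n}K\Big(\frac{x-X_n}{h_n}\Big)\big[Y_n-r_{n-1}(x)\big].
\end{equation}
With his stepsize $\g_n=1/n$, the expected rate requires the density $f$ of $\mu$ to exceed a threshold at $x$. Mokkadem, Pelletier and Slaoui (2009) removed the threshold by averaging the iterates, following Ruppert (1988) and Polyak and Juditsky (1992). They obtained the rate $n^{2/5}$ whenever $f(x)>0$, and built confidence intervals by undersmoothing.

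Their estimator still depends on the design in two ways. Its bias contains the term $r'f'/f$, so that $f$ has to be smooth; this is the defect of the Nadaraya--Watson estimator pointed out by Fan (1992). More seriously, the right bandwidth is a function of $\mu$. If $r$ has smoothness $\be$ at $x$, bias and variance are balanced when
\begin{equation}\label{bal}
n\,\mu(B(x,h))\,h^{2\be}\asymp1 .
\end{equation}
The order of the solution changes when $f$ vanishes or blows up at $x$, when the data lie on a submanifold, or when $\mu$ is singular. We ask whether a stochastic approximation algorithm whose gains are fixed in advance, and which estimates no feature of $\mu$, can be optimal in all these situations at once.

Our first aim is to show that it can. In (\ref{rev}), evaluate the residual at $X_n$, drop the bandwidth, and keep the stepsize constant:
\begin{equation}\label{algo}
r_0=0,\qquad r_n=r_{n-1}+\g\,K(\cdot,X_n)\big[Y_n-r_{n-1}(X_n)\big],\qquad \bar r_n=\frac1n\sum_{k=1}^nr_k .
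\end{equation}
Let $K$ be the Mat\'ern kernel of index $\be$, and let $r$ and the conditional variance be bounded. We prove that the mean squared error of $\bar r_n(x)$ is $O(h^{2\be})$, with $h$ as in (\ref{bal}), and that this is the minimax order. The design may be any doubling measure on $\R^d$ or on a compact connected smooth submanifold without boundary. It may also be any law that has, near $x$, a density bounded away from zero and infinity.

Our second aim is inference. When the Taylor remainder of $r$ at $x$ is $o(|y-x|^\be)$, and the noise is nondegenerate with bounded conditional third moment, we prove that $\bar r_n(x)$ is asymptotically normal around $r(x)$, at the same rate and for the same designs.

The recursion (\ref{algo}) itself is classical. It goes back to the potential function method of Aizerman, Braverman and Rozonoer (1964), and is now called the kernel stochastic gradient algorithm. Its error in $L^2(\mu)$ is well understood: see Ying and Pontil (2008), Bach and Moulines (2013), Dieuleveut and Bach (2016), and Zhang and Simon (2022) for a sieve version. The closest pointwise result we know is that of Liu, Shang and Yang (2023). They obtain asymptotic normality under assumptions on the eigenfunctions and eigenvalues of the covariance operator, with a stepsize chosen according to the decay of the eigenvalues. Both objects depend on $\mu$, and we make no such assumption.

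Among nonrecursive methods, adaptation to the design is known for local procedures with a suitably selected window (Ga\"{\i}ffas (2005), Bickel and Li (2007), Kpotufe (2011)). Schmidt-Hieber and Zamolodtchikov (2024) prove it for least squares over Lipschitz functions on an interval, under a doubling condition. Silverman (1984) discovered that smoothing splines have a local bandwidth that varies with $f$. Pointwise analyses of splines and of kernel ridge regression, for designs comparable to the uniform one, are given by Nychka (1995), Eggermont and LaRiccia (2006), Yang, Bhattacharya and Pati (2017), and Tuo and Zou (2024).

If $r$ belongs to the reproducing kernel Hilbert space of $K$, pointwise bounds follow from Hilbert space arguments, as in Li (1982). On $\R^d$, however, this requires $\be+d/2$ square integrable derivatives, whereas we only assume an expansion of order $\be$ at one point. We therefore have to prove that the algorithm is local at the scale (\ref{bal}). For this we borrow three ideas from the theory of Schr\"odinger operators: the Fefferman--Phong inequality (Fefferman (1983)), the critical radius of Shen (1999), and the conjugation by weights of Combes and Thomas (1973). Related decay estimates for kernel interpolation at quasi-uniform points are due to Hangelbroek, Narcowich and Ward (2010). In our case the operator is in general nonlocal and the scale varies from point to point, so the weights must be built from the design.

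Section \ref{s2} contains the assumptions and results. Section \ref{s3} deduces the results from five lemmas, which are proved in Section \ref{s4}.

\section{Assumptions and main results}\label{s2}

Throughout, $M$ is either $\R^d$ or a compact connected $C^\infty$ submanifold of $\R^d$ without boundary. Its dimension is $p\geq1$, its volume measure is $dy$, and $\mu(M)=1$. We fix $x\in M$ and $\be>0$, and set $m=\be+p/2$. Balls $B(y,s)$ are open and Euclidean, and $|y|_*=\min(|y|,1)$.

\begin{defi}
For $t\geq0$, the critical radius at $y$ is
\[
h_t(y)=\inf\big\{s>0:\ s^{2\be}\big[1+t\,\mu(B(y,s))\big]\geq1\big\}.
\]
We write $h_t$ for $h_t(x)$.
\end{defi}

\begin{defi}
$\mathcal C(x,L)$ is the set of Borel functions $r$ on $M$, bounded by $L$, for which there is a polynomial $P$ of degree at most $\be$, with coefficients bounded by $L$, such that
\[
|r(y)-P(y-x)|\leq L|y-x|^\be\qquad\mbox{for all }y\in M\cap B(x,1).
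\]
\end{defi}

We use the following assumptions.
\begin{description}
\item[(A1)] $\g\in]0,1[$, and $K$ is a real continuous positive definite kernel on $M$ with $K(y,y)\leq1$. Its reproducing kernel Hilbert space $(H,\langle\cdot,\cdot\rangle)$ has the following properties.\\
$i)$ $H$ is the Sobolev space $H^m(M)$, with an equivalent norm.\\
$ii)$ If the supports of $u,v\in H$ are at positive distance, then
\[
|\langle u,v\rangle|\leq C\iint|u(y)|\,|v(y')|\,|y-y'|^{-p-2m}\,dy\,dy' .
\]
$iii)$ If $\varphi\in C^\infty(\R^d)$ is supported in a ball of radius one, then $|\langle u,\varphi|_M\rangle|\leq C\|u\|_\infty$ for all $u\in H$, where $C$ depends on $\varphi$ only through bounds on finitely many derivatives.
\item[(A2)] One of the following two conditions holds.\\
$i)$ $\mu$ is doubling on $M$: $\mu(B(y,2s))\leq C_\mu\,\mu(B(y,s))$ for all $y\in M$ and $0<s\leq1$.\\
$ii)$ $M=\R^d$, and on some ball $B(x,5R)$, $R\leq1/5$, the law $\mu$ has a density lying between two positive constants.
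\item[(A3)] $r\in\mathcal C(x,L)$ and $\Var(Y|X)\leq\sigma^2$.
\end{description}
For the central limit theorem we also need:
\begin{description}
\item[(A4)] $r(y)-P(y-x)=o(|y-x|^\be)$ as $y\to x$, $\Var(Y|X)\geq\sigma_0^2>0$, and $\E(|Y|^3\,|X)$ is bounded.
\end{description}

\begin{prop}\label{kernels}
The following kernels satisfy (A1).
\begin{enumerate}
\item For every $M$, the Mat\'ern kernel $K(y,y')=c\int_{\R^d}e^{i\omega\cdot(y-y')}(1+|\omega|^2)^{-\be-d/2}d\omega$, normalized by $K(y,y)=1$.
\item For $M=\R^d$ and $c>0$ small enough, $K(y,y')=c\sum_{j\geq0}2^{-2mj}\sum_k\psi_{jk}(y)\psi_{jk}(y')$. Here $(\psi_{jk})$ is an orthonormal basis of compactly supported wavelets of class $C^N$ with $N>2m$ vanishing moments, and level $0$ includes the scaling functions.
\end{enumerate}
\end{prop}

The Mat\'ern kernel is positive and does not involve $M$. It equals $e^{-|y-y'|}$ for $\be=1/2$, and $(1+|y-y'|)e^{-|y-y'|}$ for $\be=3/2$.

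\subsection{Optimality of the averaged estimator}

\begin{theor}[Mean squared pointwise convergence rate of $\bar r_n$]\label{mse} $ $
\begin{enumerate}
\item Under (A1)--(A3), for all $n\geq1$,
\[
\E\big(\bar r_n(x)-r(x)\big)^2\leq C\,(L^2+\sigma^2)\,h_n(x)^{2\be}.
\]
The constant $C$ depends only on $\be$, $K$, $M$, $\g$ and the constants in (A2). Under (A2)\,i), it is the same for all $x\in M$.
\item Let $\mu$ be any law on $M$, and let $Y-r(X)$ be $\mathcal N(0,\sigma^2)$ and independent of $X$. Every estimator $\hat r_n$ based on $n$ observations, even one that uses $\mu$, satisfies
\[
\sup_{r\in\mathcal C(x,L)}\E\big(\hat r_n-r(x)\big)^2\geq c\,\min(L,\sigma)^2\,h_n(x)^{2\be},
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theor}

If $\mu(B(x,s))\asymp s^D$ for small $s$, then $h_n^\be\asymp n^{-\be/(2\be+D)}$. The same algorithm thus achieves $D=d$ when the design has a density that is continuous and positive at $x$. It achieves $D=d+b$ for the density proportional to $|y-x|^be^{-|y|}$, $b>-d$, and $D=p$ for a density bounded above and below on a $p$-dimensional $M$. Singular doubling measures are covered too, although they need not have an exponent $D$.

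Under (A2)\,$i)$, if $r\in\mathcal C(x,L)$ for every $x$, the bound can be integrated against any law $\nu$ on $M$. The squared risk in $L^2(\nu)$ is then $O(\int h_n(y)^{2\be}d\nu(y))$, without the algorithm knowing $\mu$ or $\nu$.

\begin{rque}\rm
For $\be>1$, some condition on the design is necessary for any estimator to attain the rate $h_n^\be$. Take $d=1$, $x=0$ and $\mu=\sum c_j\delta_{s_j}$, where $(s_j)$ decreases in $]0,1]$ and $s_j/s_{j-1}\to0$. Set $n_j=\lceil c_j^{-1}s_j^{-2\be}\rceil$, and choose the masses so that $n_j\sum_{i>j}c_i\to0$. The function $s_{j-1}^{\be-1}(s_j-y)\ind_{|y|<s_{j-1}}$ belongs to $\mathcal C(0,2)$ and vanishes at $X_1,\ldots,X_{n_j}$ with probability tending to one. Its value at $0$ is of larger order than $s_j^\be\geq h_{n_j}^\be$.
\end{rque}

\begin{rque}\rm
Unlike (\ref{rev}), the recursion (\ref{algo}) must store the whole function $r_n$. With the Mat\'ern kernel, a direct implementation of step $n$ takes $O(n)$ kernel evaluations. With the wavelet kernel, the residuals only involve the levels $j\leq\log_2(C/\Delta_n)$, where $\Delta_n$ is the smallest distance between two of $X_1,\ldots,X_n$. One stores the coefficients of these levels and adds a level when needed. If $\mu$ has a bounded density, $n$ steps then take almost surely $O(n\ln n)$ wavelet evaluations in total.
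\end{rque}

\subsection{Asymptotic normality and confidence intervals}

\begin{theor}[Weak pointwise convergence rate of $\bar r_n$]\label{clt} $ $\\
Under (A1)--(A4), the variance $s_n^2$ of $\bar r_n(x)$ satisfies $s_n\asymp h_n(x)^\be$ as $n\to\infty$, and
\[
\frac{\bar r_n(x)-r(x)}{s_n}\stackrel{\mathcal D}{\rightarrow}\mathcal N(0,1).
\]
\end{theor}

For example, let $d=1$, let $f$ be continuous and positive at $x$, and let $r$ be bounded and twice differentiable at $x$. With $\be=2$ and noise as in (A3)--(A4), the rate is $n^{2/5}$ and the limit is centred. No derivative of $f$ is required.

The unknown $s_n$ can be eliminated by the usual device of independent replications (see Ibragimov and M\"uller (2010)). Fix $J\geq2$, deal the observations in turn to $J$ copies of (\ref{algo}), and let $A_n$ and $S_n^2$ be the sample mean and the unbiased sample variance of the $J$ values of $\bar r_n(x)$. Theorem \ref{clt} and the continuous mapping theorem give the following result.

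\begin{coro}
Let (A1)--(A4) hold, and let $q$ be the quantile of order $1-\alpha/2$ of Student's law with $J-1$ degrees of freedom. The interval $A_n\pm qS_n/\sqrt J$ contains $r(x)$ with probability tending to $1-\alpha$, and its expected length is $O(h_n(x)^\be)$.
\end{coro}

As in Mokkadem, Pelletier and Slaoui (2009), the level is asymptotic for each fixed distribution, and the smoothness is taken as known. We do not treat almost sure rates or rates in supremum norm.

\section{Outlines of the proofs}\label{s3}

The symbols $\lesssim$ and $\asymp$ hide constants with the dependence stated in Theorem \ref{mse}. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and function spaces are complexified. We set $\mathcal U=M$ under (A2)\,$i)$, and $\mathcal U=B(x,R)$ under (A2)\,$ii)$.

The definition of the critical radius gives, for $a\geq1$,
\begin{equation}\label{h1}
(1+t)^{-1/2}\leq h_t(y)^\be\leq1,\qquad|h_t(y)-h_t(y')|\leq|y-y'|_*,\qquad h_{t/a}(y)^\be\leq\sqrt a\,h_t(y)^\be .
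\end{equation}
Under (A2)\,$i)$, iteration and a chain of unit balls give $0<\mu(B(y,as))\leq C_a\,\mu(B(y,s))$ for $y\in M$, $s\leq1$ and $a\geq1$. Moreover $\mu(B(x,s))$ is bounded below by a multiple of a power of $s$. Also $\mu(\{x\})=0$: if $y\in M$ and $|y-x|=s$ is small, then $\mu(\{x\})\lesssim\mu(B(y,s/2))\leq\mu(B(x,2s)\setminus\{x\})$, which tends to zero with $s$. Hence, under either form of (A2), there is $c>0$ such that
\begin{equation}\label{h2}
h_t=O(t^{-c}),\qquad th_t^{2\be}\to\infty,\qquad t\,\mu(B(x,ah_t))\leq C_a\,h_t^{-2\be}.
\end{equation}

\subsection{Behaviour of the mean recursion}

Set $K_y=K(\cdot,y)$ and $Tu=\int K_y\,u(y)\,d\mu(y)$. Then $\|u\|_\infty\leq\|u\|_H$, $\|Tu\|_H\leq\|u\|_\mu$, and $\langle Tu,v\rangle=\int u\bar v\,d\mu$ for $v\in H$. On $H$ and on $L^2(\mu)$, the operator $T$ is self-adjoint, nonnegative, and of trace at most one. It is injective on $L^2(\mu)$, because $H$ is dense there.

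For $-1/z\notin[0,1]$, the Green function $G_{z,y}=(I+zT)^{-1}K_y\in H$ is characterized by
\begin{equation}\label{green}
a_z(G_{z,y},v)=\overline{v(y)}\quad\mbox{for all }v\in H,\qquad\mbox{where }a_z(u,v)=\langle u,v\rangle+z\int u\bar v\,d\mu .
\end{equation}
For such $z$, the operator $I+zT$ is also invertible on bounded Borel functions, with inverse $I-z(I+zT)^{-1}T$. Therefore
\begin{equation}\label{res}
\big((I+zT)^{-1}u\big)(y)=u(y)-z\int G_{z,y}\,u\,d\mu .
\end{equation}
Let $\mathcal S=\{z:\ |z|\geq\g/2,\ |\arg z|\leq5\pi/6\}$. The following lemma is the main step. It says that $zG_{z,y}\,d\mu$ is concentrated like a smoothing kernel of bandwidth $h_{|z|}(y)$.

\begin{lemma}[Localization of the Green function]\label{L1}
Assume (A1)--(A2). For $y\in\mathcal U$, $z\in\mathcal S$ and $t=|z|$,
\begin{equation}\label{G1}
\|G_{z,y}\|_\infty\lesssim h_t(y)^{2\be},\qquad t\int\big(h_t(y)+|y'-y|_*\big)^\be|G_{z,y}(y')|\,d\mu(y')\lesssim h_t(y)^\be .
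\end{equation}
For each $\rho>0$, $t\int_{B(x,\rho)^c}|G_{z,x}|\,d\mu=o(h_t^\be)$ as $t\to\infty$, uniformly in $\arg z$. Under (A2)\,ii), we also have $|G_{z,y}(y')|\lesssim t^{-1}|y'-y|_*^{-d}$.
\end{lemma}

A contour integral transfers these bounds to
\[
b_k=-(I-\g T)^kr,\qquad Z_{k,y}=(I-\g T)^kK_y .
\]

\begin{lemma}\label{L2}
Assume (A1)--(A3). For $k\geq1$ and $y\in\mathcal U$,
\[
|b_k(y)|\lesssim L\big(h_k+|y-x|_*\big)^\be,\qquad\|Z_{k,x}\|_\infty\lesssim h_k^{2\be},\qquad\int|y'-x|_*^\be\,|Z_{k,x}(y')|\,d\mu(y')\lesssim\frac{h_k^\be}k .
\]
Under (A4), $b_k(x)=o(h_k^\be)$. Under (A2)\,ii), $|Z_{k,y}(y')|\lesssim k^{-1}|y'-y|_*^{-d}$.
\end{lemma}

The averaged estimator weighs the observations through the functions $V_i=\g\sum_{k=0}^{i-1}Z_{k,x}$. For a sequence $g=(g_k)_{k\geq0}$ of nonnegative functions, we set
\begin{gather*}
Q_n(g)=\frac1{n^2}\sum_{j=1}^n\int V_{n-j+1}^2\,g_{j-1}\,d\mu,\\
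Q^*(g)=\limsup_{n\to\infty}\frac{Q_n(g)}{h_n^{2\be}},\qquad\Av(g)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\int g_k\,d\mu .
\end{gather*}
A single function is identified with the corresponding constant sequence.

\begin{lemma}\label{L3}
Assume (A1)--(A2).
\begin{enumerate}
\item $\|V_i\|_\mu^2\lesssim nh_n^{2\be}$ for $i\leq n$. For $n$ large and $n/2\leq i\leq n$, we also have $\|V_i\|_\mu^2\gtrsim nh_n^{2\be}$.
\item $\max_{i\leq n}\|V_i\|_\infty=o(nh_n^\be)$.
\item $Q^*(\varphi)\lesssim\varphi(x)$ for every bounded continuous function $\varphi\geq0$.
\end{enumerate}
\end{lemma}

By Part 1, $Q_n(1)\lesssim h_n^{2\be}$, and $Q^*(g)\lesssim\Av(g)$ whenever each $g_k$ is a constant function.

\subsection{Behaviour of the random terms}

Set $\eps_n=Y_n-r(X_n)$. As in Bach and Moulines (2013), we separate the effect of the noise from that of the initial value. By linearity, $r_n-r=e_n+e'_n$, where
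\begin{align}
e_n&=e_{n-1}+\g\,[\eps_n-e_{n-1}(X_n)]\,K_{X_n},&e_0&=0,\label{noise}\\
e'_n&=e'_{n-1}-\g\,e'_{n-1}(X_n)\,K_{X_n},&e'_0&=-r.\label{init}
\end{align}
For a bounded real function $\varphi$, set
\[
\xi_j(\varphi)=[\eps_j-e_{j-1}(X_j)]\,\varphi(X_j)+\int e_{j-1}\varphi\,d\mu ,
\]
and define $\xi'_j(\varphi)$ likewise, with $(0,e'_{j-1})$ in place of $(\eps_j,e_{j-1})$. These are martingale differences, and
\[
\E\xi_j(\varphi)^2\leq\int\varphi^2(\sigma^2+\E e_{j-1}^2)\,d\mu,\qquad\E\xi'_j(\varphi)^2\leq\int\varphi^2\,\E e_{j-1}'^2\,d\mu .
\]
Since $Z_{k,y}(y')$ is symmetric in $(y,y')$, solving the two recursions gives
\begin{equation}\label{duh}
e_k(y)=\g\sum_{j=1}^k\xi_j(Z_{k-j,y}),\qquad e'_k(y)=b_k(y)+\g\sum_{j=1}^k\xi'_j(Z_{k-j,y}),
\end{equation}
and thus
\begin{equation}\label{dec}
\bar r_n(x)-r(x)=\frac1n\sum_{k=1}^nb_k(x)+\frac1n\sum_{j=1}^n\xi_j(V_{n-j+1})+\frac1n\sum_{j=1}^n\xi'_j(V_{n-j+1}).
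\end{equation}

Set $\Pi_ig(y)=\g^2\int Z_{i,y}^2\,g\,d\mu$, $\pi_k(y)=\|Z_{k,y}\|_H^2$ and $\theta=\g/(2-\g)<1$. The functions $\pi_k$ are continuous, at most one, and nonincreasing in $k$. For $\lambda\in[0,1]$ we have $\sum_{i\geq0}\g^2\lambda(1-\g\lambda)^{2i}\leq\theta$ and $(1-\g\lambda)^{2k}\lesssim(1+k\lambda)^{-1}$. The spectral theorem and Lemma \ref{L1} therefore give
\begin{equation}\label{Pi}
\sum_{i\geq k}\Pi_i1\leq\theta\,\pi_k\leq\theta\quad(k\geq0),\qquad\pi_k(x)\lesssim G_{k,x}(x)\lesssim h_k^{2\be}\quad(k\geq1).
\end{equation}
By (\ref{duh}),
\begin{equation}\label{ren}
\E e_k^2\leq\sum_{i<k}\Pi_i\big(\sigma^2+\E e_{k-1-i}^2\big),\qquad\E e_k'^2\leq b_k^2+\sum_{i<k}\Pi_i\big(\E e_{k-1-i}'^2\big).
\end{equation}
An induction on $k$ in the first inequality yields
\begin{equation}\label{ebd}
\sup_{k,y}\E e_k(y)^2\leq\theta\sigma^2/(1-\theta).
\end{equation}
The next two lemmas control the remaining terms.

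\begin{lemma}\label{L4}
Assume (A1)--(A2). Let $g_k$ and $c_k$ be nonnegative Borel functions with $g_k\leq B$ and $g_k\leq c_k+\sum_{i<k}\Pi_ig_{k-1-i}$ for all $k$. Then, for every integer $N\geq1$,
\[
Q^*(g)\lesssim Q^*(c)+B\,h_N^{2\be}+N\Av(c).
\]
\end{lemma}

\begin{lemma}\label{L5}
Under (A1)--(A3), $Q_n(\E e'^2)\lesssim L^2h_n^{2\be}$ for all $n$, and $Q^*(\E e'^2)=0$.
\end{lemma}

\subsection{Proof of Theorem \ref{mse}}

By Lemma \ref{L2} and (\ref{h1}), the first term in (\ref{dec}) is bounded by a multiple of
\begin{equation}\label{avb}
\frac Ln\sum_{k=1}^n\Big(\frac nk\Big)^{1/2}h_n^\be\leq2Lh_n^\be .
\end{equation}
The second term has second moment at most $Q_n(\sigma^2+\E e^2)\lesssim\sigma^2h_n^{2\be}$, by (\ref{ebd}). The third has second moment at most $Q_n(\E e'^2)\lesssim L^2h_n^{2\be}$, by Lemma \ref{L5}. This proves Part 1.

For Part 2, compare the function $0$ with $\min(L,\sigma)(h_n^\be-|y-x|^\be)_+$. Both belong to $\mathcal C(x,L)$. As balls are open, $n\mu(B(x,h_n))h_n^{2\be}\leq1$, so the Kullback--Leibler divergence between the two laws of the sample is at most $1/2$. The two values at $x$ differ by $\min(L,\sigma)h_n^\be$, and Le Cam's two-point inequality concludes.

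\subsection{Proof of Theorem \ref{clt}}

Since $b_k(x)=o(h_k^\be)$, the computation (\ref{avb}) shows that the first term in (\ref{dec}) is $o(h_n^\be)$. By Lemma \ref{L5}, the third is $o(h_n^\be)$ in $L^2$. Call the second term $U_n$. The stepsize being constant, we cannot neglect $e_{j-1}$ in $\xi_j$. We approximate $U_n$ instead by a sum of independent blocks.

Fix an integer $s\geq1$. Let $\tilde e_k$ follow (\ref{noise}), but be reset to $0$ whenever $k$ is a multiple of $s$. Define $\tilde\xi_j$ and $\tilde U_n$ from $\tilde e$ as $\xi_j$ and $U_n$ are defined from $e$.

\paragraph{Normality of $\tilde U_n$.} The sums of the $\tilde\xi_j(V_{n-j+1})$ over the blocks $ls<j\leq(l+1)s$ are independent and centred. Conditioning on $X_j$ and on the past gives $\E\tilde\xi_j(\varphi)^2\geq\sigma_0^2\|\varphi\|_\mu^2$. By Lemma \ref{L3}, $\Var\tilde U_n\gtrsim\sigma_0^2h_n^{2\be}$ for large $n$, with a constant that does not depend on $s$.

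The map $u\mapsto u-\g u(y)K_y$ has norm at most one on $H$. Hence $\|\tilde e_{j-1}\|_\infty$ is at most the sum of the earlier $|\eps_i|$ in the block, and $\E|\tilde\xi_j(\varphi)|^3\leq C_s\int|\varphi|^3d\mu$. By Lemma \ref{L3}, the third absolute moments of the blocks of $\tilde U_n$ add up to at most
\[
C'_s\,n^{-3}\sum_{i\leq n}\|V_i\|_\infty\|V_i\|_\mu^2=o(h_n^{3\be}).
\]
Lyapounov's theorem shows that $\tilde U_n/(\Var\tilde U_n)^{1/2}$ converges in distribution to $\mathcal N(0,1)$.

\paragraph{Error of the approximation.} Set $g_k=\E(e_k-\tilde e_k)^2$. Then $g_k\lesssim\sigma^2$ by (\ref{ebd}), and $\E(U_n-\tilde U_n)^2\leq Q_n(g)$. Write $k=k_0+l$, where $s$ divides $k_0$ and $0\leq l<s$. Between times $k_0$ and $k$, the difference $e-\tilde e$ follows (\ref{init}), started from $e_{k_0}$. As in (\ref{ren}), $g$ satisfies the inequality of Lemma \ref{L4} with
\[
c_k(y)=\E\big[\big((I-\g T)^le_{k_0}\big)(y)\big]^2=\E\Big[\g\sum_{j\leq k_0}\xi_j(Z_{k-j,y})\Big]^2\lesssim\sigma^2\pi_l(y),
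\]
where we used (\ref{Pi}) and (\ref{ebd}). Since $\pi_l\leq\pi_N+\ind_{l<N}$, Lemmas \ref{L3} and \ref{L4} give
\[
Q^*(g)\lesssim\sigma^2\Big(h_N^{2\be}+\frac Ns+\frac Ns\sum_{l<s}\int\pi_l\,d\mu\Big).
\]
Now $\int\pi_l\,d\mu$ is the trace of $T(I-\g T)^{2l}$, which tends to zero as $l\to\infty$. Letting $s\to\infty$, and then $N\to\infty$, we obtain $\lim_{s\to\infty}Q^*(g)=0$.

\paragraph{Conclusion.} For any $\epsilon>0$, we can thus choose $s$ so that $\bar r_n(x)-r(x)$ is within $\epsilon(\Var\tilde U_n)^{1/2}$ of $\tilde U_n$ in $L^2$, for all large $n$. This gives $s_n\gtrsim\sigma_0h_n^\be$ and the normal limit. The upper bound on $s_n$ comes from Theorem \ref{mse}.

\section{Proof of Lemmas}\label{s4}

\subsection{Proof of Lemma \ref{L1} under (A2)\,$i)$}\label{s41}

All constants will be uniform in the pole, so we take $y=x$. We write $G=G_{z,x}$, $\ell(\cdot)=h_t(\cdot)$ and $h=\ell(x)$. The argument does not use that $\mu$ has mass one. It also applies to a measure on $\R^d$ whose density lies between two positive constants, $G$ being defined by (\ref{green}).

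Set $\|u\|_t^2=\|u\|_H^2+t\|u\|_\mu^2$. For $z\in\mathcal S$,
\begin{equation}\label{coer}
|a_z(u,v)|\leq\|u\|_t\|v\|_t,\qquad|a_z(u,u)|\geq\cos(5\pi/12)\,\|u\|_t^2 .
\end{equation}
Set also $F_y(s)=s^{2\be}[1+t\mu(B(y,s))]$. Since $F_y(\ell(y)/2)<1\leq F_y(2\ell(y))$, doubling gives
\begin{equation}\label{crit}
1+t\,\mu(B(y,\ell(y)))\asymp\ell(y)^{-2\be}.
\end{equation}
Finally, let $\eta=\max(\be,p/2)$ and $\kappa=m-\eta=\min(\be,p/2)$.

\paragraph{Step 1: local norms.} Fix a small constant $c_0\leq1/16$. The function $\ell$ is $1$-Lipschitz. Vitali's covering lemma therefore provides points $y_i\in M$ such that, with $\ell_i=\ell(y_i)$, the sets $B_i=M\cap B(y_i,c_0\ell_i)$ cover $M$, while the sets $3B_i=M\cap B(y_i,3c_0\ell_i)$ have bounded overlap. Let $(\chi_i)$ be a smooth nonnegative partition of unity, where $\chi_i$ is supported in $2B_i$ and its derivatives of order $k$ are $O(\ell_i^{-k})$.

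If $c_0$ is small enough, each $3B_i$ is, in a chart from a fixed finite atlas, a convex set with inner and outer radii of order $\ell_i$. Let $|u|_{m,i}$ be the Sobolev--Slobodeckij seminorm of order $m$ on this set, and define
\[
N_i(u)^2=|u|_{m,i}^2+\ell_i^{-2m}\int_{3B_i}|u|^2dy .
\]
After rescaling by $\ell_i$, the Sobolev embedding and the continuity of multiplication by smooth functions give
\begin{equation}\label{loc}
\sup_{3B_i}|u|\lesssim\ell_i^\be N_i(u),\qquad\|\chi_iu\|_t\lesssim N_i(u),\qquad N_i(\psi u)\lesssim N_i(u).
\end{equation}
The second bound also uses (\ref{crit}). The third holds if, for each $k\geq0$, the derivatives of order $k$ of $\psi$ are $O(\ell_i^{-k})$ on $3B_i$.

We now prove the following inequality of Fefferman--Phong type:
\begin{equation}\label{FP}
\sum_iN_i(u)^2\lesssim\|u\|_t^2 .
\end{equation}
By bounded overlap and (A1)\,$i)$, $\sum_i|u|_{m,i}^2\lesssim\|u\|_H^2$. Set $\mu_i=\mu(B(y_i,\ell_i))$. The indices with $t\mu_i<1$ have $\ell_i\asymp1$, so they contribute $O(\|u\|_H^2)$.

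For the other indices, use the Bramble--Hilbert lemma (Dupont and Scott (1980)) and the Sobolev embedding. They give a polynomial $P_i$ in the chart, of degree less than $m$, with $\sup_{3B_i}|u-P_i|\lesssim\ell_i^\be|u|_{m,i}$. The gradient of $P_i$ is $O(\ell_i^{-1}\sup_{3B_i}|P_i|)$ on $3B_i$. Hence $|P_i|\geq\frac12\sup_{3B_i}|P_i|$ on some ball of $M$ that is contained in $3B_i$ and has radius of order $\ell_i$. By doubling, this ball has mass of order $\mu_i$. Therefore
\[
\sup_{3B_i}|u|^2\lesssim\mu_i^{-1}\int_{3B_i}|u|^2d\mu+\ell_i^{2\be}|u|_{m,i}^2 .
\]
Here $\mu_i^{-1}\asymp t\ell_i^{2\be}$ by (\ref{crit}). It follows that $\ell_i^{-2m}\int_{3B_i}|u|^2dy\lesssim t\int_{3B_i}|u|^2d\mu+|u|_{m,i}^2$, and summing over $i$ proves (\ref{FP}).

\paragraph{Step 2: interaction between two balls.} Set $\rho_{ij}=|y_i-y_j|$. We claim that
\begin{equation}\label{mat}
|a_z(\chi_iu,\chi_ju)|+|\langle\chi_iu,\chi_ju\rangle|\lesssim\frac{(\ell_i\ell_j)^{m+p/2}}{(\ell_i+\rho_{ij})^{p+2m}}\,N_i(u)N_j(u).
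\end{equation}
If $\rho_{ij}\leq4c_0(\ell_i+\ell_j)$, then $\ell_j\asymp\ell_i\gtrsim\rho_{ij}$, and (\ref{mat}) follows from (\ref{coer}) and (\ref{loc}). Otherwise the two supports are at distance at least $\rho_{ij}/2\gtrsim\ell_i+\rho_{ij}$, and the integral against $\mu$ vanishes. We then apply (A1)\,$ii)$, noting that $\int|\chi_iu|\,dy\lesssim\ell_i^{p+\be}N_i(u)$ and $p+\be=m+p/2$.

Next, set $k(s,\rho)=s^\kappa(s+\rho)^{-p-\kappa}$. For any numbers $\tau_i\geq\ell_i$ and $g_i\geq0$,
\begin{equation}\label{schur}
\sum_{i,j}k(\tau_i,\rho_{ij})\,(\ell_i\ell_j)^{p/2}g_ig_j\lesssim\sum_ig_i^2 .
\end{equation}
To see this, let $g=\sum_jg_j\ell_j^{-p/2}\ind_{B_j}$, so that $\int g^2dy\lesssim\sum g_j^2$. Let $g^*(y)=\sup_{s>0}s^{-p}\int_{M\cap B(y,s)}g$. For $y\in B_i$ and $y'\in B_j$ we have $\tau_i+|y-y'|\leq2(\tau_i+\rho_{ij})$, since $\ell_j\leq\ell_i+\rho_{ij}$. Thus, for $y\in B_i$,
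\[
\sum_jk(\tau_i,\rho_{ij})\,\ell_j^{p/2}g_j\lesssim\int k(\tau_i,|y-y'|)\,g(y')\,dy'\lesssim g^*(y).
\]
The left side of (\ref{schur}) is therefore $O(\int gg^*dy)$, and the Hardy--Littlewood maximal theorem in $L^2$ concludes.

\paragraph{Step 3: a slowly varying weight.} Let $\delta\in]0,1/2]$, to be chosen in Step 4. Until then, implicit constants do not depend on $\delta$. By doubling, there is $A=A(\delta)\geq1$ such that $F_y(\ell(y)/\delta)<A$ for all $y\in M$. The function $\lambda(y)=\inf\{s:F_y(s)\geq A\}$ is $1$-Lipschitz, and
\begin{equation}\label{lam}
\ell/\delta\leq\lambda\leq A^{1/(2\be)}\ell .
\end{equation}
Set $\Lambda(y)=\lambda(x)+|y-x|$, which is at least $\lambda(y)$, and
\[
w(y)=\Big(\frac{\Lambda(y)}{\lambda(y)}\Big)^m\Big(\frac{\Lambda(y)}{\lambda(x)}\Big)^\eta\geq1 .
\]
With $w_i=w(y_i)$, $\lambda_i=\lambda(y_i)$ and $\rho=\rho_{ij}$, we claim that
\begin{equation}\label{comm}
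\Big|\frac{w_j}{w_i}-1\Big|\,\frac{(\ell_i\ell_j)^m}{(\ell_i+\rho)^{p+2m}}\lesssim\delta^{1/2}\big[k(\ell_i,\rho)+k(\lambda_i,\rho)\big].
\end{equation}
If $\rho\leq\lambda_i/2$, the Lipschitz bounds give $|w_j/w_i-1|\lesssim\rho/\lambda_i\lesssim(\delta\rho/\ell_i)^{1/2}$. If $\rho>\lambda_i/2$ and $w_j\leq w_i$, then $|w_j/w_i-1|\leq1\lesssim(\delta\rho/\ell_i)^{1/2}$ as well. In both cases we use $\ell_j\leq\ell_i+\rho$ and $m-1/2\geq\kappa$. The left side of (\ref{comm}) is then bounded by a multiple of
\[
\delta^{1/2}\,\ell_i^{m-1/2}(\ell_i+\rho)^{-p-(m-1/2)}\leq\delta^{1/2}k(\ell_i,\rho).
\]
In the remaining case, $\rho>\lambda_i/2$ and $w_j>w_i$. We then have
\[
\frac{w_j}{w_i}\leq\Big(1+\frac\rho{\lambda_i}\Big)^{m+\eta}\Big(\frac{\lambda_i}{\lambda_j}\Big)^m,\qquad\ell_i\ell_j\leq\delta^2\lambda_i\lambda_j,\qquad\ell_i+\rho\geq\frac{\lambda_i+\rho}3 .
\]
The powers of $\lambda_j$ cancel, and the left side of (\ref{comm}) is $O(\delta^{2m}k(\lambda_i,\rho))$. This proves the claim.

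\paragraph{Step 4: the weighted estimate.} For the moment, replace each $w_i$ by $\min(w_i,N)$, where $N\geq1$. This does not increase $|w_j/w_i-1|$, so (\ref{comm}) still holds. The functions $W_1=\sum w_i\chi_i$ and $W_2=\sum w_i^2\chi_i$ are now smooth and constant outside a compact set, so that $W_1G$ and $W_2G$ belong to $H$. Set $g_i=w_iN_i(G)$ and $S^2=\sum g_i^2$, which is finite by (\ref{FP}). Since $\sum\chi_iG$ converges to $G$ in $H$,
\[
a_z(G,W_2G)-a_z(W_1G,W_1G)=\sum_{i,j}\Big(\frac{w_j}{w_i}-1\Big)w_iw_j\,a_z(\chi_iG,\chi_jG).
\]
By (\ref{mat}), (\ref{comm}) and (\ref{schur}), the right side is $O(\delta^{1/2}S^2)$.

If $2B_j$ meets $3B_i$, then $\rho_{ij}\leq\ell_i\leq\lambda_i/2$, so $w_j\asymp w_i$. We may therefore apply the last bound of (\ref{loc}) with $\psi=w_i/W_1$, which gives $g_i\lesssim N_i(W_1G)$. By (\ref{FP}) and (\ref{coer}), $S^2\lesssim|a_z(W_1G,W_1G)|$.

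On the other hand, $W_2(x)\lesssim1$ because $w(x)=1$. By (\ref{green}) and (\ref{loc}), $|a_z(G,W_2G)|=W_2(x)|G(x)|\lesssim h^\be S$. Altogether,
\[
S^2\lesssim h^\be S+\delta^{1/2}S^2 .
\]
We fix $\delta$ small enough to absorb the last term, and let $N\to\infty$. Set $D_i=h+|y_i-x|$, which is at least $\ell_i$. In view of (\ref{lam}), we have proved
\begin{equation}\label{main}
\sum_i\Big(\frac{D_i}{\ell_i}\Big)^{2m}\Big(\frac{D_i}h\Big)^{2\eta}N_i(G)^2\lesssim h^{2\be}.
\end{equation}

\paragraph{Step 5: conclusion.} On $B_i$, (\ref{loc}) and (\ref{main}) give $|G|\lesssim D_i^\be h^\be(h/D_i)^\eta\leq h^{2\be}$. This is the first bound in (\ref{G1}).

On $B_i$ we also have $h+|y-x|\asymp D_i$. Comparison with an integral gives $\sum_{D_i\geq s}\ell_i^pD_i^{-p-2\eta}\lesssim s^{-2\eta}$ for $s\geq h$. By (\ref{main}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{l1}
\sum_{D_i\geq s}\Big(\frac{D_i}{\ell_i}\Big)^\be N_i(G)\lesssim h^\be\Big(\frac hs\Big)^\eta\qquad(s\geq h).
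\end{equation}
Finally, by (\ref{crit}) and (\ref{loc}),
\[
t\int_{B_i}(h+|y-x|)^\be|G(y)|\,d\mu(y)\lesssim(D_i/\ell_i)^\be N_i(G).
\]
Taking $s=h$ in (\ref{l1}) gives the second bound in (\ref{G1}). Taking $s=\rho/2$ gives the statement on $B(x,\rho)^c$.

\subsection{Proof of Lemma \ref{L1} under (A2)\,$ii)$}

Here $p=d$ and $h_t(y)\asymp t^{-1/(2m)}$ for $y\in\mathcal U$. By (\ref{green}) and (\ref{coer}), $\|G_{z,y}\|_\infty\leq\|G_{z,y}\|_t\lesssim1$. This proves the lemma for bounded $t$, so we assume that $t$ is large.

Let $\tilde\mu$ equal $\mu$ on $B(x,5R)$ and Lebesgue measure elsewhere. Let $\tilde G$ be its Green function with pole $y\in\mathcal U$. Section \ref{s41} applies to $\tilde G$, and all the radii $\ell_i$ are now of order $h:=t^{-1/(2m)}$. Write $\tilde G=G_1+G_2$, where $G_1=\sum_{|y_i-y|\leq R}\chi_i\tilde G$ is supported in $B(x,5R/2)$. By (\ref{loc}) and (\ref{l1}),
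\[
\int|G_1|\,dy'\lesssim h^{d+2\be}=t^{-1}.
\]
Since $(\ell_i\ell_j)^m(\ell_i+\rho_{ij})^{-p-2m}\leq k(\ell_i,\rho_{ij})$, the bounds (\ref{mat}), (\ref{schur}) and (\ref{main}) give
\[
\|G_2\|_H^2\lesssim\sum_{|y_i-y|>R}N_i(\tilde G)^2\lesssim h^{2(\be+m+\eta)}\leq t^{-2},
\]
where we used $\be+\eta\geq m$.

Let $\chi$ be smooth, equal to one on $B(x,3R)$, and supported in $B(x,4R)$. The measures $\mu$ and $\tilde\mu$ agree on its support. Testing the equation of $\tilde G$ against $\chi v$, we get, for $v\in H$,
\[
a_z(\chi\tilde G,v)-\overline{v(y)}=\langle\chi\tilde G,v\rangle-\langle\tilde G,\chi v\rangle=\langle G_1,(1-\chi)v\rangle+\langle\chi G_2,v\rangle-\langle G_2,\chi v\rangle .
\]
By (A1)\,$i)$ and $ii)$, the right side is $O(t^{-1}\|v\|_H)$. Taking $v=E:=\chi\tilde G-G_{z,y}$ and using (\ref{coer}), we obtain $\|E\|_t\lesssim t^{-1}$. Hence
\[
\|E\|_\infty\lesssim t^{-1}\leq h^{2\be},\qquad t\int|E|\,d\mu\lesssim t^{-1/2}=h^m=o(h^\be).
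\]
The bounds already proved for $\tilde G$ therefore hold for $G_{z,y}$. For the last statement, (\ref{loc}) and (\ref{main}) give $|\tilde G|\lesssim h^{2\be}(h/D_i)^{m+\eta}\lesssim t^{-1}D_i^{-d}$ on $B_i$, because $m+\eta\geq d$.

\subsection{Proof of Lemma \ref{L2}}

Let $\Gamma_k$ be the closed contour made of the arc $\{|\zeta|=1/k,\ |\arg\zeta|\geq\pi/6\}$, the two segments $\arg\zeta=\pm\pi/6$ that join it to the line $\operatorname{Re}\zeta=1/\g$, and the part of this line between them. It surrounds $[0,1]$. For a bounded Borel function $u$, Cauchy's formula gives
\[
(I-\g T)^ku=\frac1{2\pi i}\oint_{\Gamma_k}(1-\g\zeta)^k\,(I+zT)^{-1}u\,\frac{d\zeta}\zeta,\qquad z=-1/\zeta .
\]
On the arc, $z\in\mathcal S$ and $|1-\g\zeta|^k\leq e$. On the two oblique segments, $z\in\mathcal S$ and $|1-\g\zeta|^2\leq1-\g|\zeta|/2$. On the vertical segment, $|1-\g\zeta|\leq3^{-1/2}$ and $\|(I+zT)^{-1}u\|_\infty\lesssim\|u\|_\infty$.

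Let $\mathcal N$ be a seminorm dominated by $\|\cdot\|_\infty$, and suppose that $\mathcal N((I+zT)^{-1}u)\leq\psi(|z|)$ on $\mathcal S$. Then
\begin{equation}\label{transfer}
\mathcal N\big((I-\g T)^ku\big)\lesssim\psi(k)+\int_1^{2k/\g}e^{-\g a/4}\,\psi(k/a)\,\frac{da}a+3^{-k/2}\|u\|_\infty .
\end{equation}
By (\ref{h1}), each function $\psi$ supplied by Lemma \ref{L1}, namely a multiple of $h_t^{2\be}$, $h_t^\be/t$ or $1/t$, satisfies $\psi(k/a)\leq a^{3/2}\psi(k)$ and dominates the exponential term. Taking $u=K_x$ or $u=K_y$ proves the three bounds on $Z_k$.

For $b_k$, write $r=\varphi+\tilde r$, where $\varphi$ is $P(\cdot-x)$ times a fixed smooth cutoff that is supported in $B(x,1)$ and equals one on $B(x,1/2)$. Then $|\tilde r(y')|\lesssim L|y'-x|_*^\be$. By (A1)\,$iii)$ and (\ref{G1}),
\[
\big|\big((I+zT)^{-1}\varphi\big)(y)\big|=|\langle\varphi,G_{\bar z,y}\rangle|\lesssim Lh_t(y)^{2\be}.
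\]
To $\tilde r$ we apply (\ref{res}) and (\ref{G1}), with $|y'-x|_*\leq|y'-y|_*+|y-x|_*$. Together with (\ref{h1}), this gives
\begin{equation}\label{resb}
\big|\big((I+zT)^{-1}r\big)(y)\big|\lesssim L\big(h_t+|y-x|_*\big)^\be ,
\end{equation}
and (\ref{transfer}) yields the bound on $b_k(y)$.

Under (A4), for each $\epsilon>0$ we have $|\tilde r(y')|\leq\epsilon|y'-x|^\be$ on some ball $B(x,\rho)$. Splitting the integral in (\ref{res}) on this ball and using Lemma \ref{L1}, we see that the left side of (\ref{resb}) at $y=x$ is $o(h_t^\be)$, uniformly in $\arg z$. Dominated convergence in (\ref{transfer}) gives $b_k(x)=o(h_k^\be)$.

\subsection{Proof of Lemma \ref{L3}}

\paragraph{Part 1.} We have $V_i=\phi_i(T)K_x$, where $\phi_i(\lambda)=[1-(1-\g\lambda)^i]/\lambda$. On $[0,1]$,
\[
\frac{\g i}{1+\g i\lambda}\leq\phi_i(\lambda)\leq\min\Big(\g i,\frac1\lambda\Big).
\]
Set $G=G_{n,x}$. Since $\|u\|_\mu^2=\langle Tu,u\rangle$, the spectral theorem gives $\|V_i\|_\mu\lesssim n\|G\|_\mu$ for $i\leq n$, and $\|V_i\|_\mu\asymp n\|G\|_\mu$ for $n/2\leq i\leq n$. By (\ref{green}) and (\ref{G1}), $n\|G\|_\mu^2\leq G(x)\lesssim h_n^{2\be}$. This proves the upper bound.

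For the lower bound, apply (\ref{res}) and (\ref{resb}) to the constant function $1$. They give $n\int G\,d\mu\to1$. By (\ref{G1}), there is a constant $a$ such that $n\int_{B(x,ah_n)}|G|\,d\mu\geq1/2$ for large $n$. The Cauchy--Schwarz inequality and (\ref{h2}) then give
\[
n\|G\|_\mu^2\geq\big[4n\,\mu(B(x,ah_n))\big]^{-1}\gtrsim h_n^{2\be}.
\]

\paragraph{Part 2.} By Lemma \ref{L2} and (\ref{h1}), for $i\leq n$,
\[
\|V_i\|_\infty\lesssim1+h_n^\be\sum_{k=1}^n(n/k)^{1/2}h_k^\be=o(nh_n^\be).
\]

\paragraph{Part 3.} Fix $\rho\in]0,1]$. The two bounds on $Z_{k,x}$ in Lemma \ref{L2} give $\int_{B(x,\rho)^c}Z_{k,x}^2\,d\mu\lesssim\rho^{-\be}h_k^{3\be}/k$. Thus, for $i\leq n$,
\[
\frac{\|\ind_{B(x,\rho)^c}V_i\|_\mu}{\sqrt n\,h_n^\be}\lesssim\frac1{\sqrt n\,h_n^\be}+\rho^{-\be/2}\sum_{k=1}^n\frac{\sqrt k\,h_k^\be}{\sqrt n\,h_n^\be}\cdot\frac{h_k^{\be/2}}k .
\]
By (\ref{h1}) and (\ref{h2}), the first factor in the sum is at most one and tends to zero for fixed $k$, while the second is summable. The right side therefore tends to zero. With Part 1, we get $Q^*(\varphi)\lesssim\sup_{B(x,\rho)}\varphi$, and we let $\rho\to0$.

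\subsection{Proof of Lemma \ref{L4}}

By symmetry, $\int\Pi_ig\,d\mu=\int g\,\Pi_i1\,d\mu$. Summing the assumed inequality over $k<n$ and using (\ref{Pi}), we obtain
\begin{equation}\label{ces}
(1-\theta)\sum_{k<n}\int g_k\,d\mu\leq\sum_{k<n}\int c_k\,d\mu .
\end{equation}
Since $|Z_{i,y}|\leq1$, we also have
\[
g_k\leq c_k+B\pi_N+\sum_{i<\min(k,N)}\int g_{k-1-i}\,d\mu .
\]
We apply $Q^*$, which is subadditive. The second term contributes $O(Bh_N^{2\be})$, by Lemma \ref{L3} and (\ref{Pi}). The third is a constant function, so it contributes $O(N\Av(g))$, which is $O(N\Av(c))$ by (\ref{ces}).

\subsection{Proof of Lemma \ref{L5}}

We have $\|b_k\|_\mu\leq L$. Moreover $\|b_k\|_\mu\to0$, because $T$ is injective on $L^2(\mu)$. Since $h_0=1$, the bound on $b_k$ in Lemma \ref{L2} also holds for $k=0$.

\paragraph{Under (A2)\,$i)$.} Lemma \ref{L2} gives $\|b_k\|_\infty\lesssim L$. By (\ref{ren}), (\ref{Pi}) and induction, $\E e_k'^2\lesssim L^2$ on $M$. This proves the first statement. Next, Lemmas \ref{L2} and \ref{L3} give $Q^*(b^2)=0$, and we have $\Av(b^2)=0$. Lemma \ref{L4} then yields $Q^*(\E e'^2)\lesssim L^2h_N^{2\be}$ for every $N$, which proves the second statement.

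\paragraph{Under (A2)\,$ii)$.} We now control $b_k$ pointwise only near $x$. Fix $n$, and set
\[
A=\frac1n\sum_{k<n}\E e_k'^2,\qquad c=\frac1n\sum_{k<n}b_k^2,\qquad\Pi=\sum_{i\geq0}\Pi_i .
\]
The function $A$ is bounded, since $\|e'_k\|_\infty\leq2^kL$. By (\ref{ren}) and (\ref{ces}), $A\leq c+\Pi A$ and $\int A\,d\mu\lesssim\int c\,d\mu$.

For $y\in\mathcal U$, Lemma \ref{L2} gives $\sum_iZ_{i,y}(y')^2\lesssim|y'-y|_*^{-2d}$. Hence, for $s<s'\leq\rho\leq R$,
\[
\sup_{B(x,s)}A\leq\theta\sup_{B(x,s')}A+\sup_{B(x,\rho)}c+C(s'-s)^{-2d}\int c\,d\mu .
\]
Choose $\tau\in]0,1[$ with $\theta\tau^{-2d}<1$, and iterate this inequality along $s_j=\rho(1-\tau^j/2)$, $j\geq0$. With Lemma \ref{L2}, we obtain
\begin{equation}\label{Aloc}
\sup_{B(x,\rho/2)}A\lesssim L^2\Big(\rho^{2\be}+\frac1n\sum_{k<n}h_k^{2\be}\Big)+\rho^{-2d}\int c\,d\mu .
\end{equation}

Set $V^*=\sum_{k<n}|Z_{k,x}|$, which bounds $|V_i|$ for all $i\leq n$. Since $\lambda(1-\g\lambda)^{2k}\lesssim k^{-1}(1+k\lambda)^{-1}$ on $[0,1]$, we have $\|Z_{k,x}\|_\mu^2\lesssim h_k^{2\be}/k$. As $h_k\asymp k^{-1/(2m)}$ and $\be<m$, it follows that $\|V^*\|_\mu^2\lesssim nh_n^{2\be}$. Outside $B(x,\rho/2)$, Lemma \ref{L2} gives $V^*\lesssim\rho^{-d}\ln(n+1)$. Consequently,
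\[
Q_n(\E e'^2)\leq\frac1n\int V^{*2}A\,d\mu\lesssim h_n^{2\be}\sup_{B(x,\rho/2)}A+\frac{\ln^2(n+1)}{n\rho^{2d}}\int c\,d\mu .
\]
Note that $n^{-1}\ln^2(n+1)\lesssim h_n^{2\be}$. The first statement follows from (\ref{Aloc}) with $\rho=R$. For the second, we let $n\to\infty$, so that $\int c\,d\mu\to0$, and then $\rho\to0$.

\subsection{Proof of Proposition \ref{kernels}}

We use two standard facts on pseudodifferential operators. In dimension $p$, the Schwartz kernel of an operator of order $2m>0$ is $O(|y-y'|^{-p-2m})$ off the diagonal (Stein (1993), Chapter VI). On a compact manifold without boundary, a self-adjoint injective elliptic operator has an inverse that is pseudodifferential of the opposite order (Shubin (2001), Section 8).

\paragraph{The Mat\'ern kernel on $\R^d$.} Here $\langle u,v\rangle$ is a multiple of $((1-\Delta)^mu,v)_{L^2}$. This gives $i)$, and $ii)$ follows from the first fact. Property $iii)$ holds because $(1-\Delta)^m\varphi$ is a Schwartz function.

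\paragraph{The Mat\'ern kernel on a compact $M$.} Property $i)$ is known (Fuselier and Wright (2012)), and the following argument gives all three. Consider $\mathcal Ku=\int_MK(\cdot,y)u(y)\,dy$. Take local coordinates $(\xi,\xi')\in\R^p\times\R^{d-p}$ in which $M=\{\xi'=0\}$. In these coordinates, $(1-\Delta)^{-\be-d/2}$ has a symbol $a(\xi,\xi',\omega,\omega')$ of order $-2\be-d$, with positive elliptic principal part. Up to a smooth positive density, the restriction of its kernel to $M\times M$ has the symbol
\[
(2\pi)^{p-d}\int a(\xi,0,\omega,\omega')\,d\omega' .
\]
Integrating the symbol estimates in $\omega'$ shows that this symbol is elliptic of order $-2\be-p=-2m$.

The operator $\mathcal K$ is self-adjoint. It is positive and injective, because the Fourier transform of the Mat\'ern function is positive. Hence $\mathcal K^{-1}$ is pseudodifferential of order $2m$, and is a positive isomorphism from $H^m(M)$ onto $H^{-m}(M)$. The form $(\mathcal K^{-1}u,v)_{L^2(M)}$ is thus an equivalent inner product on $H^m(M)$. Its reproducing kernel is $K$, since $\mathcal K\delta_y=K_y$. Properties $i)$--$iii)$ follow as on $\R^d$.

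\paragraph{The wavelet kernel.} The series converges uniformly because $2m>d$, and
\[
\langle u,v\rangle=c^{-1}\sum_{j,k}2^{2mj}(u,\psi_{jk})_{L^2}\overline{(v,\psi_{jk})_{L^2}} .
\]
Property $i)$ is the wavelet characterization of $H^m(\R^d)$ (Meyer (1992)). The sum $\sum_k|\psi_{jk}(y)\psi_{jk}(y')|$ is $O(2^{jd})$, and vanishes unless $2^j\lesssim|y-y'|^{-1}$. This gives $ii)$. Finally, the vanishing moments give $\sum_k|(\varphi,\psi_{jk})_{L^2}|\,\|\psi_{jk}\|_{L^1}=O(2^{-jN})$, which proves $iii)$ since $N>2m$.

\end{document}
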